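\documentclass[11pt]{article}
\usepackage{fullpage,setspace,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\ESF}{\mathrm{ESF}}
\newcommand{\AESF}{\mathrm{AESF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\setstretch{1.2}
\title{The minimax gap between the influence function and the asymptotic expected sensitivity function for dependence measures of bounded sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic expected sensitivity function (AESF) has been proposed as a substitute for the influence function (IF), notably for Chatterjee's correlation $\xi$. We determine how accurate this substitute can be. Take any coefficient that equals 0 under independence and 1 under functional dependence, and any estimator of it that is consistent in mean and has uniformly bounded expected sensitivity. We prove that the $L^p(F)$ distance between IF and AESF is at least $1-1/p$ in the worst case over distributions $F$, and that this constant is best possible for every $1\le p\le\infty$. For rank correlations, the same holds when $F$ is restricted to have continuous marginals. We also derive the IF of $\xi$, which under continuous marginals exceeds the AESF by exactly $1-\xi$ on average.
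\end{abstract}

\section{Introduction}
The effect of an outlier can be described at the level of the population or at the level of the sample \cite{Hampel,Huber}. For a functional $R$ and a distribution $F$, the influence function at a point $z$ is
\[
\IF(z,F)=\lim_{\epsilon\downarrow0}\frac{R[(1-\epsilon)F+\epsilon\Delta_z]-R(F)}{\epsilon},
\]
where $\Delta_z$ is the unit mass at $z$. For an estimator $R_n$ computed from i.i.d.\ observations $Z_1,\dots,Z_n$, the sensitivity function is
\[
\SF(z,n)=(n+1)\left[R_{n+1}(Z_1,\dots,Z_n,z)-R_n(Z_1,\dots,Z_n)\right].
\]
The latter can remain random in the limit, as happens for the median \cite{Croux}. Zhang \cite{Zhang} therefore introduced the expected sensitivity function and its asymptotic version,
\[
\ESF(z,F,n)=\E_F[\SF(z,n)],\qquad \AESF(z,F)=\lim_{n\to\infty}\ESF(z,F,n).
\]
Zhang showed that AESF and IF agree for smooth functions of a mean and for Kendall's and Spearman's correlations, whose IFs are due to Croux and Dehon \cite{CrouxDehon}, and asked when they agree in general.

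The motivating application in \cite{Zhang} is Chatterjee's correlation $\xi_n$ \cite{Chatterjee}, which estimates the measure of Dette, Siburg and Stoimenov \cite{DSS},
\begin{equation}\label{eq:xi}
\xi(F)=\frac{\int \mathrm{Var}[G_X(t)]\,dF_Y(t)}{\int \mathrm{Var}[\one(Y\ge t)]\,dF_Y(t)},\qquad G_x(t)=P(Y\ge t\mid X=x).
\end{equation}
This measure is 0 when $X$ and $Y$ are independent and 1 when $Y$ is a function of $X$. Its IF was not available, and the AESF was used instead. We show that the two differ. For continuous marginals, $\IF-\AESF$ is nonnegative with mean $1-\xi$. Under independence the AESF vanishes, whereas the IF lies between $1/2$ and $2$.

One might hope to remove this discrepancy with a better estimator, or with another measure of functional dependence. Our main result is that no choice with bounded expected sensitivity does so. Let $R$ range over the functionals that are 0 at the uniform distribution on the unit square and 1 whenever $Y$ is a function of $X$. Let $R_n$ range over the estimators that are consistent in mean and have a uniformly bounded ESF. Then
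\begin{equation}\label{eq:main}
\inf_{(R,R_n)}\ \sup_F\ \big\|\IF(\cdot,F)-\AESF(\cdot,F)\big\|_{L^p(F)}=1-\frac1p,\qquad 1\le p\le\infty.
\end{equation}
Where the limits do not exist, IF is read as an upper limit and AESF as a lower limit. Thus a root mean square error of $1/2$ and a maximal error of $1$ are unavoidable in the worst case. For $p=1$ the infimum is not attained: if the ESF is bounded by $L$, the best value is $(1+o(1))/\log L$ as $L\to\infty$. For rank correlations, the same results hold with $F$ restricted to continuous marginals.

It is known that differentiation towards a point mass can fail to give the efficient influence function of semiparametric theory, and that smoothing the point mass is a remedy; see Ichimura and Newey \cite{IN} and Carone, Luedtke and van der Laan \cite{CLV}. Section 4.1 of \cite{CLV} suggests, as a guideline without proof, that smoothing will usually be needed when the unregularized maximum likelihood estimator is inconsistent. Theorem \ref{thm:general} below is a quantitative result in this direction, with the AESF in the role of the smoothed derivative. Efficient influence functions of measures of functional dependence are derived by Dette and Han \cite{DetteHan}, who credit the case of $\xi$ to Klein et al. These functions have mean zero by definition and do not describe point contamination. The closest impossibility result we know is that no measure of functional dependence is weakly continuous \cite{MST,BD}. That result does not imply ours, because a linear functional with a bounded discontinuous integrand is not weakly continuous and still has $\IF=\AESF$.

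Section 2 proves a general inequality for the gap between IF and AESF. Section 3 deduces the lower bound in \eqref{eq:main}, computes the gap for a family containing Chatterjee's correlation, and constructs coefficients that approach the bound. Section 4 discusses the scope of the results. The longer proofs are in the appendices.

\section{The gap between IF and AESF}
Observations in this section take values in $\mathbb{R}^d$. We write $\cP$ for the set of all distributions and $\cC$ for those with continuous marginals. We write $\cD$ for the discrete distributions in which any two atoms differ in every coordinate; countably many atoms are allowed. The norm $\|\mu\|$ of a signed measure is the total mass of $|\mu|$. Each $R_n$ is a bounded, symmetric Borel function.

\subsection{Definition and elementary examples}
We call the pair $(R,R_n)$ \emph{stable on $\cU\subset\cP$ with bound $L$} if, for every $F\in\cU$,
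\[
e_n(F):=\E_F(R_n)\to R(F)\qquad\text{and}\qquad |\ESF(z,F,n)|\le L\quad\text{for all } z \text{ and } n.
\]
We do not assume that IF or AESF exists. Let $\overline{\IF}$ be the upper limit of the quotient defining IF, and let $\underline{\AESF}=\liminf_n\ESF$. The \emph{gap} is
\[
\Gamma(z,F)=\overline{\IF}(z,F)-\underline{\AESF}(z,F),
\]
and $\Gamma_+$ denotes its positive part.

Put $F_t=(1-t)F+tG$. Then $e_{n+1}(F_t)$ is a polynomial in $t$. Since $R_{n+1}$ is symmetric and $G-F$ has total mass zero,
\begin{equation}\label{eq:derivative}
\frac{d}{dt}e_{n+1}(F_t)=\int\ESF(z,F_t,n)\,d(G-F)(z).
\end{equation}
If the pair is stable on the segment from $F$ to $G$, it follows that
\begin{equation}\label{eq:lip}
|e_{n+1}(G)-e_{n+1}(F)|\le L\|G-F\|,\qquad |R(G)-R(F)|\le L\|G-F\|.
\end{equation}
In particular, if $\cU$ is weakly open, then $|\overline{\IF}|\le2L$ and $|\Gamma|\le3L$ on $\cU$. The difference quotients of $R$ are continuous in $\epsilon$ and are pointwise limits of Borel functions. Hence $\overline{\IF}(z,F_t)$ and $\Gamma(z,F_t)$ are jointly measurable in $(z,t)$.

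\subsubsection*{Example 1: U-statistics}
Let $R_n$ be a U-statistic with a bounded symmetric kernel $f$ of order $k$, such as Kendall's correlation. For $n\ge k$,
\[
\ESF(z,F,n)=k\left[\E f(z,Z_2,\dots,Z_k)-R(F)\right]=\IF(z,F),
\]
so the gap is identically zero.

\subsubsection*{Example 2: Total mass of the atoms}
Let $R(F)=\sum_zF(\{z\})$, and let $R_n$ be the proportion of observations whose value occurs more than once. Then $e_n(F)=\int[1-(1-F(\{z\}))^{n-1}]\,dF(z)\to R(F)$. The quantity $\SF(z,n)+R_n$ equals 0, 2 or 1 according as $z$ occurs in the sample never, once or at least twice. The pair is therefore stable on $\cP$, and
\[
\AESF(z,F)=\one[F(\{z\})>0]-R(F),\qquad \IF(z,F)=1-R(F).
\]
The gap equals 1 away from the atoms of $F$. Note that $R$ is 0 on $\cC$ and 1 on $\cD$.

\subsubsection*{Example 3: Smooth transformations}
Suppose that $e_n(F)\to R(F)$ for every $F$, and that $|\SF|\le L_0$ for all samples, $z$ and $n$. Replacing one observation changes $R_n$ by at most $2L_0/n$ when $n\ge2$. By the Efron--Stein inequality, $\mathrm{Var}(R_n)=O(1/n)$, so $R_n\to R(F)$ in $L^2$.

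Let $\phi$ have a bounded continuous derivative. The sensitivity function of $\phi(R_n)$ is $\phi'(\theta_n)\SF(z,n)$ for some $\theta_n$ with $|\theta_n-R_n|\le L_0/(n+1)$. Hence $(\phi(R),\phi(R_n))$ is stable on $\cP$ with bound $L_0\sup|\phi'|$. Wherever IF and AESF exist, the transformation multiplies both by $\phi'[R(F)]$.

\subsection{Relationship between the gap and discretization}
In Example 2, the size of the gap equals the increase in $R$ when a continuous distribution is replaced by a discrete one. The next theorem shows that such an increase always forces a gap. Its proof is in Appendix A.

\begin{Thm}\label{thm:general}
Let $F_0\in\cC$, and let $(R,R_n)$ be stable on a weakly open set $\cU$ containing $F_0$. Let $g:(0,1]\to[0,\infty)$ be nonincreasing and integrable. Suppose that
\[
\int\Gamma(z,F)\,dF_0(z)\le g(s)
\]
for every $F\in\cU$ of the form $F=sF_0+(1-s)D$ with $0<s\le1$ and $D\in\cD$. Then
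\[
\inf_{D\in\cD\cap\cU}R(D)\le R(F_0)+\int_0^1g(s)\,ds.
\]
\end{Thm}

The inequality is sharp for every such $g$ that is continuous on $[0,1]$: apply Example 3 to Example 2 with $\phi'(1-s)=g(s)$. The case $g=0$ gives a necessary condition for the equivalence studied in \cite{Zhang}.

\begin{Cor}\label{cor:necessary}
Let $(R,R_n)$ be stable on a weakly open set $\cU$. Suppose that, for every $F\in\cU$, IF and AESF exist and agree $F$-almost everywhere. Then
\[
\inf_{\cD\cap\cU}R\le R(F_0)\le\sup_{\cD\cap\cU}R\qquad\text{for every }F_0\in\cC\cap\cU.
\]
If two functionals with these properties agree on $\cD\cap\cU$, they agree on $\cC\cap\cU$.
\end{Cor}
\begin{proof}
A null set of $sF_0+(1-s)D$ is a null set of $F_0$. Theorem \ref{thm:general} therefore applies with $g=0$ to $R$ and to $-R$. For the second claim, apply the first to the difference of the two pairs.
\end{proof}

\section{Application to measures of functional dependence}
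Now write $Z=(X,Y)$ and $z=(x,y)$. Under every $D\in\cD$, each of $X$ and $Y$ is a function of the other, so a measure of functional dependence equals 1 there. We take $d=2$ throughout, although Theorem \ref{thm:lower}(a) holds for every $d$ with the same proof.

\subsection{A lower bound for all stable coefficients}
A \emph{rank correlation} is an estimator that is defined on samples without ties and depends only on the pairs of ranks. Stability on $\cC$ involves only such samples. To define the IF, we extend the estimator to tied samples as follows. Give the observations independent uniform labels $T_i$, break ties in both coordinates by the same labels, and average over the labels. For $F\in\cP$, put
\[
\tau_F(z,t)=\big(F_X(x-)+tF_X(\{x\}),\ F_Y(y-)+tF_Y(\{y\})\big).
\]
Let $F^\sharp$ be the law of $\tau_F(Z,T)$, where $Z\sim F$ and $T$ is an independent uniform variable. Each coordinate is a distributional transform and hence uniform \cite{Ruschendorf}, so $F^\sharp\in\cC$. The following lemma is proved in Appendix B.

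\begin{Lem}\label{lem:rank}
Let a rank correlation be stable on $\cC$ with bound $L$.
\begin{enumerate}
\item[(i)] Its extension is stable on $\cP$ with bound $L$, with limit $R(F)=R(F^\sharp)$.
\item[(ii)] If $F_X(\{x\})=F_Y(\{y\})=0$, then $\tau_F(z)=\tau_F(z,t)$ does not depend on $t$, and $\Gamma(z,F)=\Gamma(\tau_F(z),F^\sharp)$.
\item[(iii)] Let $F\in\cC$, and let $\Lambda_w$ be uniform on the segment from $(x,y)$ to $(x+w,y+w)$. Then $R[(1-\epsilon)F+\epsilon\Lambda_w]\to R[(1-\epsilon)F+\epsilon\Delta_z]$ as $w\downarrow0$.
\end{enumerate}
\end{Lem}

By (iii), the resulting IF also has a description that involves no ties. It is the effect of a tight cluster of continuously distributed outliers.

\begin{Thm}\label{thm:lower}
Let $F_0\in\cC$ satisfy $R(F_0)<1$, and define the positive numbers
\[
\beta_p=\Big(1-\frac1p\Big)[1-R(F_0)]\quad(1<p\le\infty),\qquad
\beta_1=\sup_{0<\sigma<1}\frac{1-R(F_0)-3L\sigma}{\log(1/\sigma)}.
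\]
\begin{enumerate}
\item[(a)] If $(R,R_n)$ is stable with bound $L$ on a weakly open set $\cU$ containing $F_0$, and $R=1$ on $\cD\cap\cU$, then $\sup_{F\in\cU}\|\Gamma_+(\cdot,F)\|_{L^p(F)}\ge\beta_p$.
\item[(b)] If a rank correlation is stable with bound $L$ on $\cC$, and $R(F)=1$ for every $F\in\cC$ under which $Y$ is a function of $X$, then $\sup_{F\in\cC}\|\Gamma_+(\cdot,F)\|_{L^p(F)}\ge\beta_p$.
\end{enumerate}
\end{Thm}
\begin{proof}
(a) Let $\gamma_p\le3L$ be the supremum of $s^{1/p}\int\Gamma_+(z,F)\,dF_0(z)$ over the mixtures $F=sF_0+(1-s)D$ in Theorem \ref{thm:general}. That theorem, with $g(s)=\min(\gamma_ps^{-1/p},3L)$, gives $1-R(F_0)\le\int_0^1g$. For $p>1$ the integral is at most $\gamma_p/(1-1/p)$. For $p=1$ it is at most $3L\sigma+\gamma_1\log(1/\sigma)$ for every $\sigma\in(0,1)$. Hence $\gamma_p\ge\beta_p$. Since $F\ge sF_0$ as measures,
\begin{equation}\label{eq:norm}
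\|\Gamma_+(\cdot,F)\|_{L^p(F)}\ge s^{1/p}\|\Gamma_+(\cdot,F)\|_{L^p(F_0)}\ge s^{1/p}\int\Gamma_+(z,F)\,dF_0(z),
\end{equation}
which proves (a).

(b) For $D\in\cD$, the first coordinate of $\tau_D(Z,T)$ almost surely determines $Z$ and $T$, and hence the second coordinate. Thus $R(D)=R(D^\sharp)=1$. By Lemma \ref{lem:rank}(i), the argument above applies with $\cU=\cP$ and gives $\gamma_p\ge\beta_p$. For a mixture $F=sF_0+(1-s)D$, Lemma \ref{lem:rank}(ii) applies at $F_0$-almost every $z$, and $F^\sharp$ dominates $s$ times the image of $F_0$ under $\tau_F$. So \eqref{eq:norm} remains true with $\|\Gamma_+(\cdot,F^\sharp)\|_{L^p(F^\sharp)}$ on its left side.
\end{proof}

Part (a) is local. It places no condition on distributions far from $F_0$, such as those with a nearly constant $Y$.

\subsection{Chatterjee's correlation and window coefficients}
Fix $m\ge2$ and a twice continuously differentiable function $q$ of $\binom m2$ real variables with $q(0)=0$. For $v_1,\dots,v_m\in[0,1]$ and a distribution $\nu$ on $[0,1]$, set
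\[
h(v_1,\dots,v_m)=q\big[(|v_i-v_j|)_{i<j}\big],\qquad H(\nu)=\int h\,d\nu^{\otimes m}.
\]
We assume that $H(\lambda)=1$, where $\lambda$ is uniform on $[0,1]$. Sort the sample by $X$, let $Y_{(i)}$ be the concomitants, and let $r_i=\sum_k\one(Y_k\le Y_{(i)})$. The \emph{window coefficient} defined by $h$ is the pair
\[
R_n=1-\frac1n\sum_{i=1}^{n-m+1}h\Big(\frac{r_i}{n},\dots,\frac{r_{i+m-1}}{n}\Big),\qquad R(F)=1-\int H(\nu_x)\,dF_X(x),
\]
where $\nu_x$ is the conditional law of $F_Y(Y)$ given $X=x$. If there are ties in $X$, we average $R_n$ over all ways of breaking them. Since $H$ vanishes at point masses, $R(F)=1$ whenever $Y$ is a function of $X$. Also $R(F)=0$ for independent continuous variables.

Two quantities enter the IF and the AESF. The first is
\begin{align}
\ell(v,\nu)&=H(\nu)+\frac{d}{dt}H[(1-t)\nu+t\Delta_v]\Big|_{t=0}\notag\\
&=\sum_{j=1}^m\int h(v_1,\dots,v_{j-1},v,v_{j+1},\dots,v_m)\prod_{i\ne j}d\nu(v_i)-(m-1)H(\nu),\label{eq:loss}
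\end{align}
which satisfies $\int\ell(v,\nu)\,d\nu(v)=H(\nu)$. For the second, let $Y_1',\dots,Y_m'$ be conditionally independent copies of $Y$ given $X$, and put
\[
\rho_{ij}=|F_Y(Y_i')-F_Y(Y_j')|,\quad b_{ij}=|\one(y\le Y_i')-\one(y\le Y_j')|,\quad B(y)=\E\left[\nabla q(\rho)\cdot(b-\rho)\right].
\]
The following theorem is proved in Appendix C.

\begin{Thm}\label{thm:window}
Every window coefficient has the following properties.
\begin{enumerate}
\item[(i)] Its SF is bounded uniformly over samples, $z$ and $n$, and $e_n(F)\to R(F)$ for every $F\in\cP$.
\item[(ii)] For every $F\in\cP$,
\begin{align*}
\IF(z,F)&=1-R(F)-B(y)-\ell(F_Y(y),\nu_x)\,\one[F_X(\{x\})>0],\\
\AESF(z,F)&=1-R(F)-B(y)-\ell(F_Y(y),\nu_x).
\end{align*}
The first formula holds for every $z$. The second holds for $F_X$-almost every $x$ and every $y$.
\item[(iii)] For $F\in\cC$, these formulas are unchanged if ties are instead treated as in Section 3.1.
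\end{enumerate}
\end{Thm}

\begin{Cor}\label{cor:xi}
Let $F\in\cC$. The influence function of $\xi$ does not depend on $x$, and equals
\[
\IF(z,F)=2[1-\xi(F)]-6\,\E\left\{G_X(y)[1-G_X(y)]\right\}.
\]
For Chatterjee's estimator, for $F_X$-almost every $x$ and every $y$,
\begin{equation}\label{eq:crps}
\IF(z,F)-\AESF(z,F)=6\int\left[\one(y\ge t)-G_x(t)\right]^2dF_Y(t).
\end{equation}
The mean of this difference under $F$ is $1-\xi(F)$.
\end{Cor}
\begin{proof}
Take $m=2$ and $h=3|v_1-v_2|$. Without ties, $1-\xi_n=(1-R_n)n^2/(n^2-1)$, so the sensitivity functions of $\xi_n$ and $R_n$ differ by $O(1/n)$. We use the identity
\[
|F_Y(a)-F_Y(a')|=\int|\one(a\ge t)-\one(a'\ge t)|\,dF_Y(t).
\]
For any distribution with nonconstant $Y$, this identity and \eqref{eq:xi} give
\[
1-\xi=\frac{1-R}{3P[\min(Y_1,Y_2)<Y_3\le\max(Y_1,Y_2)]},
\]
where $Y_1,Y_2,Y_3$ are independent copies of $Y$. Under $(1-\epsilon)F+\epsilon\Delta_z$, a tie among them has probability $O(\epsilon^2)$, so the denominator is $1+O(\epsilon^2)$. Hence $\xi$ and $R$ have the same value and the same IF at $F$. The identity also gives
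\[
B(y)=6\,\E\{G_X(y)[1-G_X(y)]\}-[1-\xi(F)],
\]
and it shows that $\ell(F_Y(y),\nu_x)$ equals the right side of \eqref{eq:crps}. Theorem \ref{thm:window} now yields both formulas. The mean of $\ell$ is $\int H(\nu_x)\,dF_X(x)=1-\xi(F)$.
\end{proof}

The AESF obtained from Corollary \ref{cor:xi} agrees with the formula in \cite{Zhang}. The gap \eqref{eq:crps} is six times the continuous ranked probability score \cite{GR} incurred when $\nu_x$ is used to forecast $v=F_Y(y)$. Under independence,
\[
\AESF(z,F)=0\quad\text{for $F$-almost every }z,\qquad \IF(z,F)=2-6v(1-v).
\]

\subsection{Coefficients that approach the lower bound}
Let $\Pi$ be uniform on the unit square. We consider two settings. In the \emph{general setting}, $\mathcal F=\cP$ and the estimator is arbitrary. In the \emph{rank setting}, $\mathcal F=\cC$ and the estimator is a rank correlation. In either one, we call $(R,R_n)$ a \emph{coefficient of functional dependence} if it is stable on $\mathcal F$, if $R(\Pi)=0$, and if $R(F)=1$ for every $F\in\mathcal F$ under which $Y$ is a function of $X$.

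\begin{Thm}\label{thm:minimax}
In both settings, with the infimum taken over all coefficients of functional dependence,
\[
\inf_{(R,R_n)}\ \sup_{F\in\mathcal F}\ \|\Gamma(\cdot,F)\|_{L^p(F)}=1-\frac1p,\qquad 1\le p\le\infty.
\]
For $p=1$ the infimum is not attained, and its restriction to coefficients with bound $L$ equals $(1+o(1))/\log L$ as $L\to\infty$.

These values are approached by coefficients for which the SF is uniformly bounded, IF and AESF exist $F$-almost everywhere for every $F\in\mathcal F$, and the following hold on $\cC$: $0\le R\le1$; $R=0$ if and only if $X$ and $Y$ are independent; and $R=1$ if and only if $Y$ is a function of $X$.
\end{Thm}

The construction uses a convex function of a kernel embedding of the conditional law, in the manner of \cite{DGS,BFGPS}. We choose it so that $\ell$ approximates a kernel version of the spherical score \cite{GR}.

\begin{proof}
The lower bounds follow from Theorem \ref{thm:lower} with $F_0=\Pi$. For $p=1$ and $L\ge3$, the choice $\sigma=1/(3L\log L)$ gives $\beta_1\ge(1-1/\log L)/\log(3L\log L)$. We prove the upper bounds in three steps.

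\emph{Step 1: a window coefficient with $0\le\ell\le1+\delta$.} Fix $\delta>0$. For $K>0$, define
\[
\langle\nu,\nu'\rangle=\iint e^{-K|v-v'|}\,d\nu(v)\,d\nu'(v'),\qquad |\nu|_K=\langle\nu,\nu\rangle^{1/2}.
\]
This is an inner product on finite signed measures, because $e^{-K|t|}$ is the Fourier transform of a positive density. A distribution $\nu$ has $0<|\nu|_K\le1$, with $|\nu|_K=1$ exactly for point masses. Moreover $r_0:=|\lambda|_K\le\sqrt{2/K}$.

For an integer $N\ge1$, let $\Phi(r)=\sum_{j=1}^{N+1}a_jr^{2j}$ be the polynomial with $\Phi''(r)=(1-r^2)^N$ and $\Phi(0)=\Phi'(0)=0$. It is strictly increasing and strictly convex on $[0,1]$. Put $c=\Phi(1)-\Phi(r_0)$, $m=2N+2$, and
\[
h(v_1,\dots,v_m)=\frac1c\sum_{j=1}^{N+1}a_j\Big[1-\exp\Big(-K\sum_{i=1}^j|v_{2i-1}-v_{2i}|\Big)\Big].
\]
Then $H(\nu)=[\Phi(1)-\Phi(|\nu|_K)]/c$ and $H(\lambda)=1$, so $h$ defines a window coefficient. Write $r=|\nu|_K$ and $\alpha=\langle\Delta_v,\nu\rangle/r$. By positivity of the kernel and the Cauchy--Schwarz inequality, $0\le\alpha\le1$. The definition of $\ell$ gives
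\[
c\,\ell(v,\nu)=\Phi(1)-\Phi(r)-\Phi'(r)(\alpha-r).
\]
By convexity, the right side is nonnegative and at most $(1-r)\Phi'(1)+r\Phi'(r)\le\Phi'(1)$. Also $c\ge(1-r_0)\Phi'(r_0)$. For fixed $r_0>0$, we have $\Phi'(r_0)/\Phi'(1)\to1$ as $N\to\infty$. Taking first $K$ and then $N$ large, we obtain $0\le\ell\le1+\delta$.

By Theorem \ref{thm:window}, in both settings and for every $F\in\mathcal F$, we have $0\le\Gamma\le1+\delta$ almost everywhere and $\int\Gamma\,dF\le1-R(F)$. Therefore
\begin{equation}\label{eq:interpolate}
\|\Gamma(\cdot,F)\|_{L^p(F)}\le(1+\delta)^{1-1/p}[1-R(F)]^{1/p},
\end{equation}
where the last factor is read as 1 if $p=\infty$.

\emph{Step 2: the extreme values.} Let $F\in\cC$. We have $H\ge0$, with equality only at point masses, and $F_Y(Y)$ determines $Y$ almost surely. Thus $R\le1$, with equality exactly when $Y$ is a function of $X$. Since $\int\nu_x\,dF_X(x)=\lambda$, Jensen's inequality gives
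\[
\E\,\Phi(|\nu_X|_K)\ge\Phi(\E|\nu_X|_K)\ge\Phi(r_0),
\]
that is, $R\ge0$. Equality forces $|\nu_X|_K=r_0$ almost surely. Then $\E|\nu_X-\lambda|_K^2=\E|\nu_X|_K^2-r_0^2=0$, so $X$ and $Y$ are independent. The converse was noted in Section 3.2.

\emph{Step 3: a change of scale.} For $a>0$, let
\[
\phi_a(r)=\frac1{c_a}\int_0^r(|1-t|+a)^{-1/p}\,dt,\qquad c_a=\int_0^1(s+a)^{-1/p}\,ds.
\]
This function is strictly increasing and fixes 0 and 1, so $\phi_a(R)$ retains the properties in Step 2. By Example 3, the pair $(\phi_a(R),\phi_a(R_n))$ is a coefficient of functional dependence with bounded SF, and its gap is $\phi_a'[R(F)]\,\Gamma$ almost everywhere. By \eqref{eq:interpolate}, the $L^p(F)$ norm of this gap is at most $(1+\delta)^{1-1/p}/c_a$ for every $F\in\mathcal F$. As $a\downarrow0$ we have $1/c_a\to1-1/p$. Since $\delta$ is arbitrary, this proves the first assertion.

For $p=1$, fix $\delta=1$ and let $L_0>0$ bound the SF in Step 1. Given $L\ge2L_0$, take $a=L_0/L$. Then $c_a=\log(1+L/L_0)>1$ and $L_0\sup|\phi_a'|=L/c_a\le L$. The transformed coefficient thus has bound $L$, and the $L^1(F)$ norm of its gap is at most $1/\log(1+L/L_0)$.
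\end{proof}

\section{Discussion and conclusions}
The agreement of AESF and IF for Kendall's and Spearman's correlations does not extend to any stable measure of functional dependence. Theorem \ref{thm:minimax} gives the exact size of the unavoidable error. Theorem \ref{thm:lower} also gives its sign: the AESF understates the upward bias caused by a cluster of outliers. This matters if gross-error sensitivity is defined through the AESF, as suggested in \cite{Zhang}. For Chatterjee's correlation at independent continuous variables, the essential supremum of $|\AESF|$ is 0, while that of $|\IF|$ is 2.

The results have three limitations. First, the lower bounds concern the worst case over $F$. They cannot hold for all coefficients at a prescribed distribution, since squaring a window coefficient makes both functions vanish almost everywhere at $\Pi$. Our proof uses mixtures of $F_0$ with a discrete distribution, or the copulas of such mixtures, and it does not determine the minimax value over smooth densities. Second, we say nothing about estimators whose ESF is unbounded on every neighbourhood of $F_0$. Third, Corollary \ref{cor:necessary} is only a necessary condition, so it answers only part of the general equivalence question in \cite{Zhang}.

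\section*{Appendix A: Proof of Theorem \ref{thm:general}}
The idea is to replace $F_0$ by atoms, a little at a time. The effect of adding an atom is measured by the IF, and the effect of removing continuous mass is controlled by the AESF. For a suitable location of the atom, the net increase of $R$ is then at most the mean gap. There is no uniform lower bound on the step size, so we use a maximality argument of the type underlying Ekeland's principle \cite{Ekeland}. Similar successions of small steps are used to show that certain Banach spaces carry no smooth bump functions \cite{LW}.

\begin{proof}
Let $L$ be the stability bound. Choose bounded continuous $f_1,\dots,f_J$ with $\int f_j\,dF_0=0$ such that the convex set
\[
\cV=\Big\{F\in\cP:\Big|\int f_j\,dF\Big|<1\text{ for all }j\Big\}
\]
is contained in $\cU$. Fix $\eta>0$. For $F\in\cV$ and $u\ge0$, write $F^u=(F+uF_0)/(1+u)\in\cV$.

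\emph{Step 1: the effect of continuous mass.} We claim that
\begin{equation}\label{eq:remove}
\int_0^\eta\!\!\int\underline{\AESF}(z,F^u)\,dF_0(z)\frac{du}{1+u}\le R(F^\eta)-R(F).
\end{equation}
We have $dF^u/du=(F_0-F^u)/(1+u)$. Also $\int\ESF(z,G,n)\,dG(z)=(n+1)[e_{n+1}(G)-e_n(G)]$ for every $G$. Hence \eqref{eq:derivative} gives
\[
\int_0^\eta\!\!\int\ESF(z,F^u,n)\,dF_0(z)\frac{du}{1+u}=e_{n+1}(F^\eta)-e_{n+1}(F)+(n+1)(c_{n+1}-c_n),
\]
where $c_n=\int_0^\eta e_n(F^u)(1+u)^{-1}du$. The sequence $c_n$ is bounded, by \eqref{eq:lip} and the convergence of $e_n(F)$. Since the harmonic series diverges, $\liminf_n(n+1)(c_{n+1}-c_n)\le0$. Fatou's lemma now gives \eqref{eq:remove}.

\emph{Step 2: a potential function.} For a positive measure $\mu$ with $\mu/\|\mu\|\in\cV$, put $R(\mu)=R(\mu/\|\mu\|)$. By \eqref{eq:lip}, this extension is $4L$-Lipschitz among measures of mass at least $1/2$.

Let $\mathcal A$ consist of the nonnegative discrete measures $A$, including zero, in which any two atoms differ in every coordinate and which satisfy
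\[
\|A\|\le1,\qquad W(A):=\sum_j\Big(\int f_j\,dA\Big)^2\le\frac12.
\]
For $A\in\mathcal A$, the distribution $F_A=(1-\|A\|)F_0+A$ lies in $\cV$. With $\kappa=4(2L+\int_0^1g+\eta)$, define
\[
M(A)=\frac1\eta\int_0^\eta R(F_A+uF_0)\,du,\qquad
\Psi(A)=M(A)+\kappa W(A)-\int_{1-\|A\|}^1g(s)\,ds-\eta\|A\|.
\]
Both functions are continuous in total variation. By \eqref{eq:lip},
\begin{equation}\label{eq:M}
|M(A)-R(F_A)|\le2L\eta,\qquad M(A)\ge R(F_0)-2L.
\end{equation}
Let $\mathcal S=\{A\in\mathcal A:\Psi(A)\le R(F_0)\}$. This set contains zero. By \eqref{eq:M} and the choice of $\kappa$, every $A\in\mathcal S$ has $W(A)\le1/4$.

\emph{Step 3: adding an atom.} Let $A\in\mathcal S$ with $s=1-\|A\|>0$. We show that $A_\epsilon=A+\epsilon\Delta_z$ belongs to $\mathcal S$ for some $z$ and some $\epsilon>0$. We consider only points $z$ that share no coordinate with an atom of $A$. These points have full $F_0$-measure, and for each of them $A_\epsilon\in\mathcal A$ when $\epsilon$ is small.

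Write $F=F_A$, and put
\[
\psi(u)=R(F+uF_0),\qquad k_\epsilon(u)=R(F+uF_0+\epsilon\Delta_z)-\psi(u).
\]
For small $\epsilon$, these functions are defined on $[-\epsilon,\eta]$, because $s>0$ and $W(A)\le1/4$. There $\psi$ is $4L$-Lipschitz and $|k_\epsilon|\le4L\epsilon$. Since $F_{A_\epsilon}+uF_0=F+(u-\epsilon)F_0+\epsilon\Delta_z$,
\begin{align*}
\eta[M(A_\epsilon)-M(A)]&=\int_{-\epsilon}^{\eta-\epsilon}[k_\epsilon(u)+\psi(u)]\,du-\int_0^\eta\psi(u)\,du\\
&=\int_0^\eta k_\epsilon(u)\,du-\epsilon[\psi(\eta)-\psi(0)]+O(\epsilon^2).
\end{align*}
After normalization, $F+uF_0+\epsilon\Delta_z$ is $F^u$ contaminated at $z$ with weight $\epsilon/(1+u+\epsilon)$. The reverse Fatou lemma therefore gives
\[
\limsup_{\epsilon\downarrow0}\frac{M(A_\epsilon)-M(A)}{\epsilon}\le I(z):=\frac1\eta\int_0^\eta\frac{\overline{\IF}(z,F^u)}{1+u}\,du-\frac{R(F^\eta)-R(F)}{\eta}.
\]
Each $F^u$ is a mixture as in the theorem, with weight $(s+u)/(1+u)\ge s$ on $F_0$. Using \eqref{eq:remove}, and then the fact that $g$ is nonnegative and nonincreasing, we obtain
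\[
\int I\,dF_0\le\frac1\eta\int_0^\eta\!\!\int\Gamma(z,F^u)\,dF_0(z)\frac{du}{1+u}\le g(s).
\]
Moreover $\int_{s-\epsilon}^sg\ge\epsilon g(s)$, so
\[
\limsup_{\epsilon\downarrow0}\frac{\Psi(A_\epsilon)-\Psi(A)}{\epsilon}\le I(z)+2\kappa\sum_j\Big(\int f_j\,dA\Big)f_j(z)-g(s)-\eta.
\]
The right side has $F_0$-mean at most $-\eta$. It is therefore negative at one of the points $z$ under consideration. For this $z$ and small $\epsilon$, we have $A_\epsilon\in\mathcal S$.

\emph{Step 4: a maximal element.} Order $\mathcal S$ by setwise inequality of measures, and consider a nonempty chain. If the supremum of its masses is attained, the chain has a largest element. Otherwise, take an increasing sequence in the chain whose masses tend to the supremum. The sequence converges in total variation to a measure that dominates the chain. Any two atoms of the limit are atoms of a single member of the sequence, so they differ in every coordinate. By continuity of $W$ and $\Psi$, the limit lies in $\mathcal S$.

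Zorn's lemma gives a maximal element $D$ of $\mathcal S$, and Step 3 shows that $\|D\|=1$. Thus $D=F_D\in\cD\cap\cU$. From \eqref{eq:M} and $\Psi(D)\le R(F_0)$,
\[
R(D)\le R(F_0)+\int_0^1g(s)\,ds+(2L+1)\eta.
\]
Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

\section*{Appendix B: Proof of Lemma \ref{lem:rank}}
\begin{proof}
(i) The first coordinate of $\tau_F$ is nondecreasing in $(x,t)$ for the lexicographic order, and the second is nondecreasing in $(y,t)$. The points $\tau_F(Z_i,T_i)$ almost surely have no ties. Their ranks are therefore the ranks assigned to the $Z_i$ by the labels, and $e_n(F)=e_n(F^\sharp)\to R(F^\sharp)$. A fixed point $\tau_F(z,t)$ almost surely ties with none of them, so
\[
\ESF(z,F,n)=\int_0^1\ESF(\tau_F(z,t),F^\sharp,n)\,dt.
\]
This gives the bound $L$.

(ii) The last display now reads $\ESF(z,F,n)=\ESF(\tau_F(z),F^\sharp,n)$. Apply $\tau_F$ to a labelled sample from $(1-\epsilon)F+\epsilon\Delta_z$. The result is a sample from $(1-\epsilon)F^\sharp+\epsilon\Delta_{\tau_F(z)}$ whose only ties are, almost surely, among the copies of $\tau_F(z)$. In both samples the contaminating points receive consecutive ranks, in the same order in the two coordinates. All other comparisons are preserved. The estimator thus has the same expectation under the two contaminated distributions, and by (i) they have the same value of $R$. So the upper influence functions agree as well.

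(iii) Let $F_w$ be $F$ conditioned on $X\notin[x,x+w]$ and $Y\notin[y,y+w]$. Since $F\in\cC$, we have $\|F_w-F\|\to0$. The ranks have the same law under $(1-\epsilon)F_w+\epsilon\Lambda_w$ as under $(1-\epsilon)F_w+\epsilon\Delta_z$. By (i) and \eqref{eq:lip}, the two values of $R$ in the statement differ by at most $2L\|F_w-F\|$.
\end{proof}

\section*{Appendix C: Proof of Theorem \ref{thm:window}}
We use a pointwise form of the nearest neighbour argument in \cite{Chatterjee}. The decomposition of the SF extends the one used for $\xi_n$ in \cite{Zhang}.

\begin{Lem}\label{lem:neighbours}
Let $w$ be a Borel map from $\mathbb R$ to a compact metric space, and let $\omega_x$ be the law of $w(Y)$ given $X=x$. Insert $x$ among $X_1,\dots,X_n$, breaking ties at random. For $F_X$-almost every $x$ and every fixed $k$, the inserted point has $k$ neighbours on each side with probability tending to one, and their values of $w(Y)$ converge jointly in law to $\omega_x^{\otimes2k}$.
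\end{Lem}
\begin{proof}
Let $Q$ be the quantile function of $X$. Generate $X_i=Q(U_i)$ from independent uniform variables, and then generate $Y_i$ from its conditional law given $X_i$. Sorting by the $U_i$ breaks ties at random. The inserted point occupies position $u=F_X(x)$ if $x$ is not an atom, and an independent uniform position $u\in(F_X(x-),F_X(x))$ otherwise.

For continuous $f$, put $\bar f(u)=\int f\,d\omega_{Q(u)}$. When $x$ is drawn from $F_X$, the position $u$ is uniform and $Q(u)=x$ almost surely. We may therefore assume that $0<u<1$, that $Q(u)=x$, and that $u$ is a Lebesgue point of $\bar f$ for every $f$ in a countable dense set.

The $j$th neighbour $U'$ on a given side of $u$ exists with probability tending to one, and $|U'-u|=O_P(1/n)$. The density of this distance at $t$ is at most $n\binom{n-1}{j-1}t^{j-1}(1-t)^{n-j}\le n$. For each fixed $C$,
\[
\E\big[|\bar f(U')-\bar f(u)|\,\one(|U'-u|\le C/n)\big]\le n\int_{-C/n}^{C/n}|\bar f(u+t)-\bar f(u)|\,dt\to0.
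\]
Hence $\bar f(U')\to\bar f(u)$ in probability. The responses are independent given the $U_i$, so expectations of products of such test functions converge to the required limits. The Stone--Weierstrass theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
For $w$ as in Lemma \ref{lem:neighbours} and continuous $f$, we have
\begin{equation}\label{eq:average}
\frac1n\,\E\sum_{i=1}^{n-m+1}f\big[w(Y_{(i)}),\dots,w(Y_{(i+m-1)})\big]\to\E f\big[w(Y_1'),\dots,w(Y_m')\big].
\end{equation}
Indeed, by exchangeability the left side is the expected value of $f$ on the window starting at $Z_1$, counted as zero if there is no such window. Condition on $Z_1$, and apply Lemma \ref{lem:neighbours} and dominated convergence. With $w=F_Y$ and $f=h$, \eqref{eq:average} and the Glivenko--Cantelli theorem give $e_n(F)\to R(F)$.

We will twice use the following identity, valid for any distribution function $G$. If $G_\epsilon(t)=(1-\epsilon)G(t)+\epsilon\one(y\le t)$, then, since both summands are nondecreasing,
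\begin{equation}\label{eq:shift}
|G_\epsilon(a)-G_\epsilon(a')|=(1-\epsilon)|G(a)-G(a')|+\epsilon|\one(y\le a)-\one(y\le a')|.
\end{equation}

\emph{The sensitivity function.} Order the $n+1$ points by $X$, with ties broken at random, and use the induced order on the original sample. Let $S_n$ and $S_{n+1}$ be the sums over windows before and after $z$ is added. Let $\widetilde S_n$ be the sum over the old windows, evaluated at the new normalized ranks. Up to averaging over the order,
\begin{equation}\label{eq:decomposition}
\SF(z,n)=\frac{S_n}{n}-(\widetilde S_n-S_n)-(S_{n+1}-\widetilde S_n).
\end{equation}
The first term is bounded, and its expectation tends to $1-R(F)$.

For the second term, apply \eqref{eq:shift} to the empirical distribution function with $\epsilon=1/(n+1)$. Taylor's formula gives, uniformly over the data,
\[
\widetilde S_n-S_n=\frac1{n+1}\sum_{\text{old windows}}\nabla q(\hat\rho)\cdot(\hat b-\hat\rho)+O(1/n).
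\]
Here $\hat\rho$ lists the distances between the old normalized ranks in a window, and $\hat b$ lists the corresponding absolute differences of the indicators $\one(y\le Y_{(i)})$. This expression is bounded. Its expectation tends to $B(y)$, by the Glivenko--Cantelli theorem and \eqref{eq:average} with $w(t)=(F_Y(t),\one(y\le t))$.

The difference $S_{n+1}-\widetilde S_n$ adds the windows containing $z$, of which there are at most $m$. It subtracts the old windows split by $z$, of which there are at most $m-1$. It is therefore bounded by $(2m-1)\sup|h|$, which completes the proof of (i). For $F_X$-almost every $x$, Lemma \ref{lem:neighbours} with $w=F_Y$ and the Glivenko--Cantelli theorem show that its expectation tends to the expression \eqref{eq:loss} for $\ell(F_Y(y),\nu_x)$. The exceptional set does not depend on $y$. Substitution in \eqref{eq:decomposition} gives the AESF.

\emph{The influence function.} Let $F_\epsilon=(1-\epsilon)F+\epsilon\Delta_z$, and let $\mu_x$ be the conditional law of $Y$ under $F$. Regard $\rho$ and $b$ as functions of $m$ responses, and put $H_\epsilon(\mu)=\int q[(1-\epsilon)\rho+\epsilon b]\,d\mu^{\otimes m}$. Write $\pi=F_X(\{x\})$, $\pi_\epsilon=(1-\epsilon)\pi+\epsilon$ and $\theta=\epsilon/\pi_\epsilon$. By \eqref{eq:shift},
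\begin{equation}\label{eq:contaminated}
1-R(F_\epsilon)=(1-\epsilon)\int_{x'\ne x}H_\epsilon(\mu_{x'})\,dF_X(x')+\pi_\epsilon H_\epsilon[(1-\theta)\mu_x+\theta\Delta_y].
\end{equation}
If $\pi=0$, then $\theta=1$ and the last term vanishes, because $q(0)=0$. The derivative of \eqref{eq:contaminated} at $\epsilon=0$ is then $-[1-R(F)]+B(y)$. If $\pi>0$, then $\theta$ has derivative $1/\pi$ at zero, and the derivative of \eqref{eq:contaminated} is
\[
-[1-R(F)-\pi H(\nu_x)]+(1-\pi)H(\nu_x)+B(y)+[\ell(F_Y(y),\nu_x)-H(\nu_x)].
\]
This equals $-[1-R(F)]+B(y)+\ell(F_Y(y),\nu_x)$, which completes the proof of (ii).

For (iii), let $F\in\cC$. The ESF involves no ties, so by Lemma \ref{lem:rank}(i) it suffices to check that $R(F_\epsilon^\sharp)=R(F_\epsilon)$. Under $F_\epsilon^\sharp$, the atom becomes a diagonal segment in its own vertical strip, where the conditional laws are point masses and $H=0$. The remaining mass is the image of $(1-\epsilon)F$ under the marginal distribution functions of $F_\epsilon$, and the first coordinate of this image determines $X$ almost surely. Hence $1-R(F_\epsilon^\sharp)$ equals the right side of \eqref{eq:contaminated} with $\pi=0$.
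\end{proof}

\begin{thebibliography}{99}
\bibitem{Hampel} Hampel, F.R. (1974). The influence curve and its role in robust estimation. \emph{Journal of the American Statistical Association}, 69: 383--393.
\bibitem{Huber} Huber, P.J. (1981). \emph{Robust Statistics}. Wiley, New York.
\bibitem{Croux} Croux, C. (1998). Limit behavior of the empirical influence function of the median. \emph{Statistics and Probability Letters}, 37: 331--340.
\bibitem{Zhang} Zhang, Q. (2024). Asymptotic expected sensitivity function and its applications to nonparametric correlation estimators. arXiv:2401.05281.
\bibitem{CrouxDehon} Croux, C. \& Dehon, C. (2010). Influence functions of the Spearman and Kendall correlation measures. \emph{Statistical Methods and Applications}, 19: 497--515.
\bibitem{Chatterjee} Chatterjee, S. (2021). A new coefficient of correlation. \emph{Journal of the American Statistical Association}, 116: 2009--2022.
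\bibitem{DSS} Dette, H., Siburg, K.F. \& Stoimenov, P.A. (2013). A copula-based non-parametric measure of regression dependence. \emph{Scandinavian Journal of Statistics}, 40: 21--41.
\bibitem{IN} Ichimura, H. \& Newey, W.K. (2015). The influence function of semiparametric estimators. arXiv:1508.01378.
\bibitem{CLV} Carone, M., Luedtke, A.R. \& van der Laan, M.J. (2016). Toward computerized efficient estimation in infinite-dimensional models. arXiv:1608.08717.
\bibitem{DetteHan} Dette, H. \& Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.
\bibitem{MST} Mikusi\'nski, P., Sherwood, H. \& Taylor, M.D. (1992). Shuffles of Min. \emph{Stochastica}, 13: 61--74.
\bibitem{BD} B\"ucher, A. \& Dette, H. (2024). On the lack of weak continuity of Chatterjee's correlation coefficient. arXiv:2410.11418.
\bibitem{Ruschendorf} R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference}, 139: 3921--3927.
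\bibitem{GR} Gneiting, T. \& Raftery, A.E. (2007). Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association}, 102: 359--378.
\bibitem{DGS} Deb, N., Ghosal, P. \& Sen, B. (2020). Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.
\bibitem{BFGPS} Borgonovo, E., Figalli, A., Ghosal, P., Plischke, E. \& Savar\'e, G. (2025). Convexity and measures of statistical association. \emph{Journal of the Royal Statistical Society, Series B}.
\bibitem{Ekeland} Ekeland, I. (1974). On the variational principle. \emph{Journal of Mathematical Analysis and Applications}, 47: 324--353.
\bibitem{LW} Leach, E.B. \& Whitfield, J.H.M. (1972). Differentiable functions and rough norms on Banach spaces. \emph{Proceedings of the American Mathematical Society}, 33: 120--126.
\end{thebibliography}

\end{document}
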